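# Regime-Aware Optimal Scheduling for Regime-Switching MDPs: Instability Results and Dwell-Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for regime-switching queueing systems are evaluated against a *regime-aware benchmark*, which knows the active regime and runs that regime's optimal stationary policy. We ask whether this benchmark is itself stable. We first give a two-user wireless system, with the same linear holding cost in both of its regimes, in which the benchmark is unstable under periodic switching of *every* period. Regime-blind MaxWeight is stable in this system, and giving a safe expert 5% of the slots does not repair the benchmark. We then determine how slow switching must be over a horizon $T$. For two users with a common cost and no proportional channel states, the critical segment length is $\Theta(\log\log T)$. Below it, the benchmark can cost $\Theta(T^2)$. Above it, the cost equals the sum of the per-regime optimal averages, up to a constant per switch. For arbitrarily many users and regime-dependent costs, the critical length is $\Theta(\log T)$.

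## 1 Introduction

Wireless schedulers face traffic and channel statistics that persist for a while and then change. Shi [1] models this by a regime-switching MDP and trains a mixture of experts to track the optimal policy of the active regime. Three objects organize that framework.

- *The benchmark* runs the optimal stationary policy of the current regime.
- *The minimum segment length*, or dwell time, measures how slowly regimes change.
- *The safety floor* reserves a minimum probability for a stabilizing expert.

The instability examples in [1] come from using a policy that does not match the regime. We consider the case of no mismatch at all: the regime is known, and every expert is exactly optimal. *How slowly must regimes change for this ideal controller to keep its own queues stable?*

### 1.1 Why Slow Switching Does Not Protect Optimal Policies

When all regimes minimize the same holding cost, one expects their optimal policies to cooperate. The obstacle is a safety stock. If queue 1 is long, an optimal scheduler may deliberately keep packets in queue 2, so that slots usable only by user 2 are not wasted. A second regime may have no use for this stock and clear it first, at a larger price in service to user 1. Each cycle of building and clearing then lengthens queue 1.

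A bounded stock would be harmless under slow switching. However, the optimal stock grows like the logarithm of queue 1. For any fixed segment length, a long enough queue therefore turns every segment into a transient, and the loss sustains itself.

### 1.2 Main Contributions and Results

- **Instability at every dwell time (Theorem 1).** In an explicit two-user system with a common cost, the benchmark's backlog grows linearly almost surely, for every period of alternation. This holds for every choice of average-cost minimizers and every safety floor up to $1/20$. The cost is $\Theta(T^2)$ for segment lengths up to $\frac15\log\log T$.
- **A matching guarantee (Theorem 3(ii)).** For every two-user system with a common cost and no proportional channel states, segments of length $K\log\log T$ give bounded backlog moments and a constant cost per switch.
- **The general threshold (Theorems 2 and 3(i)).** With any number of users and regime-dependent costs, length $K\log T$ suffices, and this order is necessary.

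For a common cost with three or more users, or with proportional channel states, we prove only the $\log T$ guarantee. We do not know whether it is tight there.

## 2 Related work

**Regime-aware benchmarks.** The closest work is [1], which introduces the benchmark studied here and proves instability of fixed randomized priorities. Its regret analysis assumes bounded costs and uniform mixing, so it does not cover unbounded queues. Liu, Kuang and Van Roy [2] show that dynamic-regret benchmarks in bandits can be too strong. Ours fails in the opposite direction.

**Switched systems and dwell time.** Switching can destabilize stable linear systems [3], but a sufficiently large constant dwell time restores stability [4]. Cappelletti, Howells and Xu [5] prove a slow-switching stability theorem for reaction networks with asymptotically linear rates. Nakamura, Ito and Ishii [6] use a constant dwell time to make switching among expert controllers safe. These guarantees use geometric contraction, whereas queues drain at bounded speed. The question here is whether exact optimality for a common cost compensates for this.

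**Safety stocks.** Logarithmic thresholds and safety stocks are known from asymptotically optimal control, notably in Bell and Williams [7], Gajrat, Hordijk and Ridder [8], and Meyn [9]. We borrow that idea. Our arguments need upper and lower logarithmic bounds on the actions of *exactly* optimal policies, which we prove directly. We know of no earlier result showing that these stocks cause instability under switching, or identifying the resulting dwell-time scale.

**Queueing control.** Random-connectivity scheduling and MaxWeight are classical [10, 11]. We also use the interchange argument for the $c\mu$ rule [12], the vanishing-discount method [13], and exponential drift bounds [14].

## 3 Problem Formulation

### 3.1 Regime-Switching Downlink

We use the downlink of [1, Section 3.4.2], with i.i.d. channels within each regime and no power cost. There are $d$ users and finitely many regimes. In slot $t\ge0$, the scheduler observes the backlog $Q_t$ and the rate vector $R_t\in\mathbb R_+^d$, which we call the *channel state*. It selects a user $a_t$, and
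$$Q_{t+1}=[Q_t+A_t-R_{t,a_t}e_{a_t}]^+ .$$
All vectors $R_t$ and $A_t$ are independent, with finitely supported laws determined by the regime $z_t$. The slot costs $w^{(z_t)}\cdot Q_t$, where all weights are positive.

**Assumption 1.** In each regime, $\mathbb P(A=0)>0$, the mean $\lambda=\mathbb EA$ is positive, and some randomized rule depending only on $R$ offers each user $i$ a mean service strictly above $\lambda_i$.

Write $|q|$ for the $\ell_1$ norm, and let $B\ge1$ bound all rates and $|A|$. Each queue, and also $|Q_t|$, changes by at most $B$ per slot. Queue $i$ takes values in the nonnegative part of the additive group generated by its rates and arrival sizes, so the state space is countable. Constants $c,C>0$ may change from line to line. They never depend on the horizon or the regime sequence.

MaxWeight serves a maximizer of $Q_{t,i}R_{t,i}$. By Assumption 1, in every regime it satisfies
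$$\mathbb E\big[\|Q_{t+1}\|_2^2-\|Q_t\|_2^2\mid Q_t\big]\le C-c|Q_t|. \tag{1}$$
It is therefore strongly stable, with cost $O(T)$, under every regime sequence.

### 3.2 Per-Regime Optimal Policies

Fix a regime, and let $V_\gamma(q)$ be the minimal $\gamma$-discounted cost from $q$.

**Lemma 1 (Optimality equation).** *Along some sequence $\gamma\uparrow1$, we have $V_\gamma-V_\gamma(0)\to h$ pointwise and $(1-\gamma)V_\gamma(0)\to J$. Every such $h$ is nondecreasing, satisfies $0\le h(q)\le C(1+|q|^2)$, and solves*
$$J+h(q)=w\cdot q+\mathbb E_R\min_a\mathbb E_A\,h\big([q+A-R_ae_a]^+\big). \tag{2}$$
*The number $J$ is the minimal average cost. Every stationary policy that selects minimizers in (2) attains it.*

We call these policies *optimal*. This convention rules out arbitrary behavior in states that the frozen regime never visits.

**Lemma 2 (Regularity and comparison).** *Let $U=\sqrt{1+h}$, and let $Q$ follow an optimal policy from $q$. There are $b,\theta_0,\delta>0$ such that, with $\sigma=\min\{t:|Q_t|\le b\}$, the following hold.*

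*(a) $c(1+|q|)\le U(q)\le C(1+|q|)$ and $\mathbb E_q\sigma^2\le C(1+|q|)^2$. The drift of $U$ is at most $-c$ on $\{|q|>b\}$.*

*(b) $U(q')-U(q)\le C(1+|(q'-q)^+|)$.*

*(c) $h(q+xe_i)-h(q)>w_ixq_i/B$ for $x>0$.*

*(d) For all $t$, $\mathbb E_qe^{\theta_0|Q_t|}\le Ce^{C|q|-\delta t}+C$ and $\mathbb E_qh(Q_t)\le C(1+|q|^2)$.*

*(e) If $Q'$ follows any nonanticipating policy from $q'$, and $\tau$ is a stopping time with $\mathbb E\tau^2<\infty$, then*
$$h(q')-h(q)\le\mathbb E\Big[\sum_{t<\tau}w\cdot(Q'_t-Q_t)+h(Q'_\tau)-h(Q_\tau)\Big]. \tag{3}$$

Both lemmas are proved in Appendix A.

### 3.3 Performance Metric

The regime sequence is deterministic, with $S_T$ switches before time $T$. It has *dwell time* $L$ if every segment, except possibly the one cut by the horizon, lasts at least $L$ slots. The *benchmark* starts empty and uses an optimal policy of regime $z_t$ in slot $t$. Its cost is
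$$C_T^*=\mathbb E\sum_{t<T}w^{(z_t)}\cdot Q_t .$$
The *benchmark with floor $p$* hands each slot, independently with probability $p$, to a safe expert. This is the safety projection of [1] applied to a perfect gate with perfect experts.

## 4 Impossibility Results: Instability of the Benchmark

### 4.1 Impossibility I: A Common Cost Does Not Ensure Stability

Consider two users with independent arrivals and cost $Q_{t,1}+5Q_{t,2}$ in both regimes.

- **Regime 1:** $R=(0,1)$ with probability $1/4$, and $R=(1,1)$ otherwise. Arrivals are $A_1\sim\mathrm{Bernoulli}(1/8)$ and $A_2\sim\mathrm{Bernoulli}(3/4)$.
- **Regime 2:** $R=(4,1)$. Arrivals are $A_1\sim\mathrm{Binomial}(6,1/2)$ and $A_2\sim\mathrm{Binomial}(2,1/16)$.

Each regime has load $7/8$ and satisfies Assumption 1. In this subsection we allow the benchmark to use *any* stationary randomized policies $\pi^{(1)},\pi^{(2)}$ that minimize the respective average costs from the empty state. Constants may depend on this choice.

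**Lemma 3 (One regime builds a stock, the other clears it).** *There is $n_0$ such that, whenever $q_1\ge n_0$:*

*(a) $\pi^{(2)}$ serves user 2 if $q_2\ge1$;*

*(b) $\pi^{(1)}$ serves user 1 in channel state $(1,1)$ if $q_2\le\frac14\log q_1$.*

*For optimal policies in the sense of Section 3.2, (a) holds for all $q_1$.*

**Theorem 1 (Instability at every dwell time).** *Let regimes 1 and 2 alternate every $L$ slots. For any floor $p\in[0,1/20]$ and any safe expert, the benchmark with floor $p$ satisfies the following.*

*(i) For every $L\ge1$, $\liminf_{t\to\infty}Q_{t,1}/t\ge1/80$ almost surely.*

*(ii) For all large $T$ and all $1\le L\le\frac15\log\log T$, its expected cost is at least $cT^2$.*

Taking $p=0$ shows that zero tracking regret is compatible with linear backlog growth, and that MaxWeight has tracking regret $-\Theta(T^2)$. Taking $p>0$ shows that a safety floor does not imply the drift inequality assumed in the proof of [1, Theorem 6]. The value $1/20$ is the floor used in that paper's experiments.

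*Proof sketch.* Once queue 1 exceeds about $e^{4L}$, regime 1 builds a stock of about $L/2$ packets in queue 2. Regime 2 gives up four units of service to user 1 for each packet that it clears. On average, queue 1 gains at least $(3/8-7p)L$ per cycle. A random fluctuation reaches the required level within time $\exp(O(e^{4L}))$. Appendix B gives the full proofs. □

**Remark 1.** The fluid model misses this instability. The cost equals $(q_1+q_2)+4q_2$ and also $(q_1+4q_2)+q_2$, where the brackets are the workloads of regimes 1 and 2. Hence fluid priority to user 2, without wasted capacity, is optimal in both regimes. Under any switching, it reduces the cost at rate at least $1/8$ until the system is empty.

### 4.2 Impossibility II: Switching Costs Require Longer Segments

Let regime $\bar2$ be regime 2 with the two users exchanged, including their weights.

**Theorem 2 (Regime-dependent weights).** *There is $c>0$ such that, if regimes $2$ and $\bar2$ alternate every $L$ slots, then $C_T^*\ge cT^2$ for all large $T$ and all $1\le L\le c\log T$.*

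This mechanism is more elementary, since it needs no safety stock.

*Proof sketch.* Each regime prioritizes its slow user. Both queues grow once they exceed a constant multiple of $L$, which takes time $e^{O(L)}$. Appendix C gives the details. □

## 5 Theoretical Analysis

### 5.1 Preliminaries: Optimal Safety Stocks Are at Most Logarithmic

**Assumption 2.** There are two users, and the weights do not depend on the regime. Within a regime, no two distinct channel states with both rates positive are proportional.

The last condition holds for all ON/OFF channels, for almost every choice of the positive rates, and for the system of Theorem 1. Under Assumption 2 we rescale each user's units so that $w=(1,1)$.

Fix a regime. Put $\varrho(r)=r_1/r_2\in[0,\infty]$, with $\varrho(0,0)=1$, and write $\varrho$ for $\varrho(R)$ inside expectations. A channel state $r$ is *reserved for user 2* if
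$$\varrho(r)<1\quad\text{and}\quad\mathbb E[R_2;\ \varrho<\varrho(r)]<\lambda_2 .$$
Thus user 2 has the larger rate in $r$, and the states more favorable to user 2 cannot carry its traffic. States reserved for user 1 are defined symmetrically.

**Lemma 4 (Logarithmic upper bound).** *Under Assumption 2, there is $K_0$ such that every optimal policy has the following properties.*

*(a) It serves user $i$ in every channel state reserved for $i$ whenever $q_i\ge K_0\log(2+|q|)$.*

*(b) The drift of $|Q_t|$ is at most $-c$ wherever $\min(q_1,q_2)\ge K_0\log(2+|q|)$.*

*Proof sketch.* Compare the optimal trajectory with one that serves user $i$ now and returns the slot later. The latter saves holding cost unless queue $i$ nearly empties before the slot can be returned. While no return occurs, queue $i$ drifts upward, so that event is exponentially unlikely. Appendix D gives the full proof. □

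**Lemma 5 (Contraction within a segment).** *Under Assumption 2, for every sufficiently small $\theta>0$ there are $\delta,C>0$ such that every optimal policy satisfies*
$$\mathbb E_qe^{\theta|Q_t|}\le C(1+|q|)\,e^{\theta|q|-\delta t}+C\qquad\text{for all }q,t. \tag{4}$$

The prefactor in (4) is linear in $|q|$, whereas Lemma 2(d) gives an exponential one. Contraction therefore begins after $O(\log|q|)$ slots. The proof is in Appendix E.

### 5.2 Main Result: Dwell-Time Guarantees

**Theorem 3 (Sufficient dwell times).** *For every system satisfying Assumption 1, there are $K,C$ with the following property. Let $T\ge16$, and suppose that either*

*(i) the dwell time is at least $K\log T$, or*

*(ii) Assumption 2 holds and the dwell time is at least $K\log\log T$.*

*Then the benchmark satisfies*
$$\max_{t\le T}\mathbb E|Q_t|^2\le C,\qquad\Big|C_T^*-\sum_{t<T}J^{(z_t)}\Big|\le C(S_T+1). \tag{5}$$

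Theorems 2 and 1 show that the orders in (i) and (ii), respectively, cannot be improved. Above these scales, (5) justifies charging a constant transient per switch, although costs and mixing times are unbounded.

*Proof sketch.* It suffices that each segment contracts $e^{\theta|q|}$ from states with $|q|=O(\log T)$, because larger states are then unlikely to occur at any switch. The two prefactors give the two dwell times. Appendix F gives the full proof. □

## 6 Conclusion

Knowing the regime and acting optimally for it can destabilize a system that a regime-blind rule keeps stable. A common cost, a large fixed dwell time and a small safety floor do not prevent this, even together. The critical dwell time is $\Theta(\log\log T)$ under Assumption 2 and $\Theta(\log T)$ in general. Whether $\log\log T$ suffices for every system with a common cost remains open.

## A Proofs of Lemmas 1 and 2

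Unless stated otherwise, coupled systems see the same channels and arrivals. If $Q'$ copies the actions of $Q$, then $(Q'_t-Q_t)^+$ is coordinatewise nonincreasing in $t$.

### A.1 Proof of Lemma 1

Copying actions shows that $V_\gamma$ is nondecreasing.

By (1), MaxWeight reaches a fixed bounded set at expected cost $O(1+|q|^2)$. From that set, a fixed finite sequence of actions empties the system with probability bounded below, by Assumption 1. Alternating these two procedures reaches $0$ at expected cost $O(1+|q|^2)$. Hence
$$0\le V_\gamma(q)-V_\gamma(0)\le C(1+|q|^2).$$
The discounted optimality equation at $0$ then bounds $(1-\gamma)V_\gamma(0)$. A diagonal argument gives the limits. Equation (2) follows because each minimum and expectation has finitely many terms.

The upper average cost of any policy is at least the upper limit of its normalized discounted cost, and hence at least $J$. Conversely, summing (2) and using $h\ge0$ shows that a minimizing policy has average cost at most $J$. □

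### A.2 Proof of Lemma 2

*Part (e).* By (2), $h(Q'_t)+\sum_{j<t}(w\cdot Q'_j-J)$ is a submartingale, and the corresponding process for $Q$ is a martingale. Stop both at $\tau\wedge n$ and let $n\to\infty$. All terms are dominated by $C(1+|q|+|q'|+\tau)^2$.

*Part (a).* The upper bound on $U$ follows from Lemma 1. Summing (2) over $\lfloor|q|/(2B)\rfloor$ slots gives $h(q)\ge c|q|^2$ for large $|q|$, which proves the lower bound.

Choose $b$ so that $w\cdot q-J\ge c(1+|q|)$ when $|q|>b$. There the drift of $h$ is at most $-c(1+|q|)$. By concavity of the square root, the drift of $U$ is at most $-c(1+|q|)/(2U(q))\le-c'$. Consequently,
$$\mathbb E_q\sigma\le CU(q),\qquad\mathbb E_q\sum_{t<\sigma}(1+|Q_t|)\le Ch(q).$$
Now use $\sigma^2\le2\sum_{t<\sigma}(\sigma-t)$ and the Markov property.

*Part (b).* Put $D=|(q'-q)^+|$, and let $Q'$ copy $Q$ until $\sigma$. By (3),
$$h(q')-h(q)\le CD\,U(q)+C(1+D)^2 .$$
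Thus $U(q')^2\le(U(q)+C(1+D))^2$.

*Part (c).* Run an optimal policy from $q+xe_i$ and copy it from $q$. The difference stays equal to $xe_i$ at all times $t\le\lfloor q_i/B\rfloor$. Apply (3) with $\tau=\lfloor q_i/B\rfloor+1$, and use monotonicity for the terminal term.

*Part (d).* By (a) and (b), $U(Q_t)$ has bounded increments and negative drift outside a bounded set. For small $\eta>0$, a second-order expansion gives
$$\mathbb E[e^{\eta U(Q_{t+1})}\mid Q_t]\le e^{-\delta}e^{\eta U(Q_t)}+C .$$
Iterating yields $\mathbb E_qe^{\eta U(Q_t)}\le e^{\eta U(q)-\delta t}+C$. With (a), this proves the first claim. It also gives $\mathbb E_qe^{\eta(U(Q_t)-U(q))}\le C$, so $(U(Q_t)-U(q))^+$ has bounded second moment. This proves the second claim. □

## B Proofs of Lemma 3 and Theorem 1

### B.1 Step 1: Optimal policies in regime 2

Let $Q$ follow any policy from $y+e_2$. Start $Q'$ at $y+4e_1$. Let it serve user 1 up to and including the first slot in which $Q$ serves user 2, and copy $Q$ afterwards.

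Up to the start of that slot, $Q'_{t,1}\le Q_{t,1}+4$ and $Q'_{t,2}=Q_{t,2}-1$, so $Q'$ pays at least one unit less per slot. Afterwards $Q'\le Q$. Thus $V_\gamma(y+4e_1)\le V_\gamma(y+e_2)-1$, and the same inequality holds for $h$.

Suppose $q_2\ge1$. For a given arrival vector, put $y=([q_1+A_1-4]^+,\,q_2+A_2-1)$. Serving user 1 leads to $y+e_2$, while serving user 2 leads to a state at most $y+4e_1$. So user 2 is the unique minimizer in (2).

### B.2 Step 2: Optimal policies in regime 1

Let $m=y_2+1\le y_1$. We claim that
$$h(y+e_2)-h(y+e_1)\le36m-e^{-3m}y_1/B. \tag{6}$$
Run an optimal $Q$ from $y+e_1$, and start $Q'$ at $y+e_2$. During the first $m$ slots, $Q'$ serves user 2 in state $(0,1)$ and copies $Q$ in state $(1,1)$. Afterwards it always serves user 2. Let $\tau$ be the first time $t\ge m$ at which $Q'_t\le Q_t$.

Before $\tau$ we have
$$Q'_{t,1}=Q_{t,1}-1,\qquad Q'_{t,2}\le Q_{t,2}+1 .$$
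Up to time $m$, this holds because $y_1\ge m$. After time $m$, the relations persist when $Q$ serves user 2, and any slot in which $Q$ serves user 1 produces $Q'\le Q$. The running-cost difference before $\tau$ is therefore at most $4$.

Moreover, $\tau$ occurs no later than the first zero of $Q'_{t,2}$ with $t\ge m$. That queue is at most $2m$ at time $m$. It then falls by one with probability $1/4$ per slot and otherwise stays fixed. Hence $\mathbb E\tau\le9m$ and $\mathbb E\tau^2<\infty$.

The terminal term in (3) is never positive. With probability $(7/128)^m\ge e^{-3m}$, the first $m$ slots all have state $(0,1)$ and no arrivals. On this event $\tau=m$, $Q'_m=(y_1,0)$ and $Q_m\ge(y_1+1,0)$. The terminal term is then at most $-y_1/B$, by Lemma 2(c). This proves (6).

Now let the channel state be $(1,1)$, with $q_1$ large and $q_2\le\frac14\log q_1$. Put $y=(q_1+A_1-1,\,[q_2+A_2-1]^+)$. Serving user 2 leads to $y+e_1$, while serving user 1 leads to a state at most $y+e_2$. Since $m\le q_2+1$, the right side of (6) is at most $C\log q_1-cq_1^{1/4}<0$. So user 1 is the unique minimizer.

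### B.3 Step 3: Arbitrary average-cost minimizers

Let a stationary policy $\pi$ have average cost $J$ from $0$. Its time-averaged laws on $\mathbb Z_+^2$ are tight. Any limit point $\nu$ is invariant and satisfies $\mathbb E_\nu[w\cdot Q]\le J$.

By Lemma 2(a,b), $|h(Q_1)-h(Q_0)|\le C(1+|Q_0|)$. Invariance and dominated convergence give
$$\mathbb E_\nu[h(Q_1)-h(Q_0)]=\lim_{k\to\infty}\mathbb E_\nu[h(Q_1)\wedge k-h(Q_0)\wedge k]=0 .$$
The nonnegative residual $w\cdot q-J+\mathbb E_q^\pi h(Q_1)-h(q)$ therefore has mean zero under $\nu$. So $\pi$ selects minimizers in (2) on the support $\mathcal S$ of $\nu$, which is closed under transitions. It remains to show that $\mathcal S$ contains the states in Lemma 3.

In regime 2, Step 1 and a run without arrivals give a state of $\mathcal S$ with $q_2=0$. Whatever the action, the increments $e_1$ and $e_2$ both have positive probability. Hence $\mathcal S$ contains all states with large $q_1$.

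In regime 1, Lemma 2(c) forces service to user 2 in state $(0,1)$ when $q_2\ge1$. So $\mathcal S$ again contains a state with $q_2=0$. Slots with $R=(0,1)$ and $A=(1,0)$ then give every $(q_1,0)$ with large $q_1$. By Step 2, slots with $R=A=(1,1)$ add $e_2$ as long as $q_2\le\frac14\log q_1$. This proves Lemma 3. □

### B.4 Step 4: Growth over one cycle

A *cycle* consists of $L$ slots of regime 1 followed by $L$ slots of regime 2. Put
$$n_L=\max\{n_0,e^{4L}\}+5L .$$
Suppose that a cycle starts with queue 1 at least $n_L$. Then queue 1 stays at least $\max\{n_0,e^{4L}\}$ throughout the cycle.

Number the slots $1,\dots,2L$. Let $I_j$ indicate that slot $j$ goes to the safe expert. For $j\le L$, let $\chi_j$ indicate that $I_j=1$ or $R_j=(0,1)$, and put
$$X_j=\sum_{i\le j}(A_{i,2}-\chi_i)\le L .$$

We claim that queue 2 is at least $X_j$ after slot $j\le L$. If it starts that slot at level at most $L$, Lemma 3(b) allows it to be served only when $\chi_j=1$. Otherwise it ends the slot at level at least $L\ge X_j$. The claim follows by induction.

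Let $u$ be the number of regime-2 slots given to user 2. If $u<X_L$, then queue 2 never empties in that half of the cycle, and Lemma 3(a) gives $u\ge L-\sum_{j>L}I_j$. In either case,
$$u\ge X_L-\sum_{j>L}I_j .$$
User 1 is offered at most $\sum_{j\le L}R_{j,1}+4(L-u)$ units of service. Its backlog therefore increases over the cycle by at least $\sum_{j\le L}Y_j$, where
$$Y_j=A_{j,1}-R_{j,1}+4(A_{j,2}-\chi_j)+A_{L+j,1}-4-4I_{L+j}.$$
Across all $j$ and all cycles, these variables are i.i.d. and bounded, with
$$\mathbb EY_j=\tfrac18-\tfrac34+(2-3p)+3-4-4p=\tfrac38-7p\ge\tfrac1{40}. \tag{7}$$

### B.5 Step 5: Reaching the growth region

Let $t_x$ be the first cycle start at which queue 1 is at least $n_L+x$. In every slot, regardless of the action, queue 1 increases by at least one with conditional probability at least $1/32$. In regime 1 this happens when $R=(0,1)$ and $A_1=1$. In regime 2 it happens when $A_1\ge5$.

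Let $m$ be the least multiple of $2L$ with $m\ge n_L+x$. Considering successive blocks of $m$ slots gives
$$\mathbb Et_x\le m\,32^m. \tag{8}$$

Let $Z_k$ be the sum of the first $k$ variables $Y_j$ after $t_x$. By (7), Hoeffding's inequality and a union bound, the event
$$E_x=\{Z_k\ge k/80-x\text{ for all }k\}$$
has probability tending to one as $x\to\infty$, uniformly in $L$ and $p$. It is independent of the history up to $t_x$. On $E_x$, Step 4 applies inductively to every later cycle, and
$$Q_{t_x+2k,1}\ge n_L+x+Z_k\ge n_L+k/80\qquad(k=0,L,2L,\dots). \tag{9}$$
Part (i) follows from (9) and the strong law of large numbers, on letting $x\to\infty$.

For (ii), fix $x$ with $\mathbb P(E_x)\ge1/2$. Then $m\le Ce^{4L}\le C(\log T)^{4/5}$, so (8) gives $\mathbb Et_x\le T^{o(1)}$. For large $T$, with probability at least $1/4$, both $E_x$ and $t_x\le T/2$ hold. On this event, (9) gives $Q_{t,1}\ge(t-T/2-2L)/160$ for all $t\ge T/2$. Summing over $t<T$ proves (ii). □

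## C Proof of Theorem 2

Suppose that both queues are at least $5L+1$ at the start of a cycle. Neither can empty during the cycle. By Appendix B.1, the benchmark serves user 2 throughout regime $2$ and user 1 throughout regime $\bar2$. Each queue then changes by a sum of $L$ bounded i.i.d. variables with mean $3+\frac18-1>0$.

In every slot, regardless of the action, both queues increase by at least one with probability at least $\beta=\frac7{64}\cdot\frac1{256}$. So for a constant $x$, the first cycle start with both queues at least $5L+1+x$ has mean at most $m\beta^{-m}$, where $m=O(L)$. This is at most $\sqrt T$ when $L\le c\log T$, with $c$ small and $T$ large.

As in Appendix B.5, choose $x$ so that, with probability at least $1/2$, both subsequent random walks stay above $k/80-x$ at every step $k$. Both queues then grow linearly, which gives $C_T^*\ge cT^2$. □

## D Proof of Lemma 4

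Take $K_0\log2\ge2B$. For (a), it suffices by symmetry to consider a state $r$ reserved for user 2. If $r_1=0$, the claim follows from Lemma 2(c). So assume $0<r_1<r_2$.

### D.1 Step 1: Inefficient pairs of decisions are rare

Fix an integer $\ell\ge1$ and a state $q$ with $q_1,q_2\ge B\ell$ and $|q|\ge4B\ell^2$. No policy wastes service during the next $\ell$ slots. Under the optimal policy, define the following counts over these slots:

- $N$ is the number of slots in state $r$ given to user 1;
- $N'$ is the number of slots given to user 2 in states $r'$ with $\varrho(r)<\varrho(r')<\infty$.

We claim that
$$\mathbb E\min(N,N')\le C\sqrt\ell, \tag{10}$$
where $C$ does not depend on $\ell$ or $q$.

For each such $r'$, we have $r_1/r'_1<r_2/r'_2$. Hence there are positive integers $k,k'$ with
$$k'r'_1\ge kr_1+1,\qquad kr_2\ge k'r'_2+1 .$$
Reassigning $k$ slots of state $r$ to user 2, and $k'$ slots of state $r'$ to user 1, gives each user at least one more unit of service.

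Construct a comparison policy as follows. It first simulates an independent optimal trajectory $\tilde Q$ for $\ell$ slots. With $N,N'$ counted on this simulation, it performs $G=\lfloor c\min(N,N')\rfloor$ such reassignments, using the state $r'$ that contributes most to $N'$. The modified schedule ends at a state $\hat q\le\tilde Q_\ell-G(1,1)$. Since $\max_i\hat q_i\ge|q|/4$, Lemma 2(c) gives
$$h(\tilde Q_\ell)-h(\hat q)\ge G|q|/(4B).$$

In the real system $Q'$, the policy uses at the $j$th occurrence of each channel state the action that the modified schedule uses at its $j$th occurrence. If there is no such occurrence, it acts arbitrarily. The two runs differ by $O(\sqrt\ell)$ in expectation, both in total arrivals and in the count of each channel state. So $\mathbb E|Q'_\ell-\hat q|\le C\sqrt\ell$, and Lemma 2(a,b) gives
$$\mathbb E[h(Q'_\ell)-h(\hat q)]\le C\sqrt\ell\,|q| .$$
The running costs differ by at most $2B\ell^2$. Sum (2) over $\ell$ slots for each trajectory separately, with equality for $\tilde Q$ and inequality for $Q'$. This yields
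$$0\le2B\ell^2-|q|\,\mathbb EG/(4B)+C\sqrt\ell\,|q| ,$$
which proves (10).

### D.2 Step 2: Either a slot can be returned or queue 2 drifts upward

Call a slot *closing* if its channel state is $r$ and either the optimal policy serves user 2 or $Q_{t,1}+A_{t,1}=0$. For a large constant $\ell$, put
$$\ell'=\lceil B\ell/r_1\rceil+1,\qquad b_0=b+4B(\ell')^2,\qquad\beta=\min\{\ell^{-1/2},\ \mathbb P(R=r,A=0)^{\ell'}\}.$$
We claim that, from every $q$ with $q_2>b_0$, at least one of the following holds.

(A) A closing slot occurs within $\ell'$ slots with probability at least $\beta$.

(B) $\mathbb E_qQ_{\ell,2}\ge q_2+1$.

If $q_1<B\ell$, then any run of $\ell'$ slots in state $r$ without arrivals contains a closing slot. So (A) holds.

Now suppose that $q_1\ge B\ell$ and that (A) fails. Outside an event of probability at most $\ell^{-1/2}$, every state-$r$ slot among the first $\ell$ goes to user 1. With $p_r=\mathbb P(R=r)$, this gives $\mathbb E|N-p_r\ell|\le2\sqrt\ell$. Since $N,N'\le\ell$,
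$$p_rN'\le NN'/\ell+|N-p_r\ell|\le\min(N,N')+|N-p_r\ell| .$$
By (10), $\mathbb EN'\le C\sqrt\ell$.

By Assumption 2, $r$ is the only state with ratio $\varrho(r)$. User 2 therefore receives expected service $O(\sqrt\ell)$ from all states with ratio at least $\varrho(r)$. Hence
$$\mathbb E_qQ_{\ell,2}-q_2\ge\ell\big(\lambda_2-\mathbb E[R_2;\ \varrho<\varrho(r)]\big)-C\sqrt\ell .$$
The bracket is positive because $r$ is reserved. Fixing $\ell$ large gives (B).

### D.3 Step 3: The interchange

Let $y_2>b_0$, and run an optimal $Q$ from $y+r_2e_2$. Divide time into blocks, of length $\ell'$ if (A) holds at the start of the block and of length $\ell$ otherwise. Let $\xi$ be the first block endpoint with $Q_{t,2}\le b_0$, and let $\zeta$ be the end of the first closing slot.

For small $\eta>0$, the process $e^{-\eta Q_{t,2}}\mathbb 1\{\zeta>t\}$, sampled at block endpoints and stopped at $\xi$, is a supermartingale. Indeed, its expected multiplicative change is at most $(1-\beta)e^{\eta B\ell'}$ in case (A), and at most $1-\eta+\eta^2B^2\ell^2$ in case (B). Therefore
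$$\mathbb P(\xi<\zeta)\le e^{-\eta(y_2-b_0)}. \tag{11}$$
Up to time $\xi$, queue 2 exceeds $b_0-B\ell'\ge b+2B$. In particular, $\xi\le\sigma$.

Start $Q'$ at $y+r_1e_1$. Let it serve user 1 in state $r$ and copy $Q$ otherwise. Put $\tau=\xi\wedge\zeta\ge1$. For $t\le\xi$ with $t<\zeta$,
$$Q'_{t,1}\le Q_{t,1}+r_1,\qquad Q'_{t,2}=Q_{t,2}-r_2 .$$
Either kind of closing slot turns these relations into $Q'\le Q$. So the terminal term in (3) is nonpositive on $\{\zeta\le\xi\}$. On $\{\xi<\zeta\}$, it is at most $C(1+|y|+\sigma)$ by Lemma 2(a,b). By (11), Cauchy–Schwarz and the bound on $\mathbb E\sigma^2$,
$$h(y+r_1e_1)-h(y+r_2e_2)\le-(r_2-r_1)+C(1+|y|)e^{-\eta y_2/2}. \tag{12}$$

At backlog $q$ in channel state $r$, put $y=([q_1+A_1-r_1]^+,\,q_2+A_2-r_2)$. Serving user 1 leads to $y+r_2e_2$, while serving user 2 leads to a state at most $y+r_1e_1$. If $q_2\ge K_0\log(2+|q|)$ and $K_0$ is large, then $y_2>b_0$ and the right side of (12) is negative for every arrival vector. This proves (a).

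### D.4 Step 4: Drift away from the axes

In the region of (b), no service is wasted. By (a), a reserved state yields service $\max(R_1,R_2)$, and every other state yields at least $\min(R_1,R_2)$. Let $\mu$ be the mean of this lower bound. It does not depend on $q$, so it suffices to show that $\mu>\lambda_1+\lambda_2$. Assumption 1 gives
$$\mathbb E\max(R_1,uR_2)>\lambda_1+u\lambda_2\qquad(u>0). \tag{13}$$

If every state with $\varrho\ne1$ is reserved, apply (13) with $u=1$.

Otherwise, by symmetry, assume that some state with $\varrho<1$ is unreserved, and let $u$ be the smallest such ratio. Then $0<u<1$, all states with $\varrho<u$ are reserved, and $\mathbb E[R_2;\ \varrho<u]\ge\lambda_2$. There are two cases.

- If some state with $\varrho>1$ is also unreserved, the same reasoning shows that the states reserved for user 1 contribute at least $\lambda_1$. The state with ratio $u$ contributes a further positive amount, so $\mu>\lambda_1+\lambda_2$.
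- If all states with $\varrho>1$ are reserved, then by (13),
$$\mu\ge\mathbb E[R_2;\varrho<u]+\mathbb E[R_1;\varrho\ge u]=\mathbb E\max(R_1,uR_2)+(1-u)\mathbb E[R_2;\varrho<u]>\lambda_1+\lambda_2 .$$

This proves (b). □

## E Proof of Lemma 5

Fix $q$ and $t$. Put $n=2+|q|+Bt$ and $k=K_0\log n$, and call the sets $\{x:x_i<k\}$, $i=1,2$, the two *strips*. Let $M$ and $M'$ be the martingale parts of $|Q_j|$ and $U(Q_j)$, started at zero. Both have bounded increments. Put $M^*=\max_{j\le t}(|M_j|+|M'_j|)$.

We first show that, on $\{\sigma>t\}$,
$$|Q_v|-|Q_u|\le-c(v-u)+C(k+M^*) \tag{14}$$
for two types of interval $[u,v]\subseteq[0,t]$.

*Type I: the trajectory avoids both strips at all times strictly between $u$ and $v$.* Here (14) follows from Lemma 4(b).

*Type II: $Q_u$ and $Q_v$ lie in the same strip.* Put $D=|Q_u|-|Q_v|$. Then $|(Q_u-Q_v)^+|\le D^++2k$. By Lemma 2(a,b),
$$c(v-u)-2M^*\le U(Q_u)-U(Q_v)\le C(D^++k).$$
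If $D\ge0$, this gives (14). If $D<0$, it gives $v-u\le C(k+M^*)$, and (14) follows from $-D\le B(v-u)$.

The interval $[0,t]$ splits into at most five intervals of these types. Go to the first visit to a strip, then to the last visit to that strip. Continue to the next visit to the other strip, then to the last visit to it, and then to $t$. Omit any stage that does not occur. Summing (14) gives
$$|Q_t|\le|q|-ct+C(\log n+M^*)\qquad\text{on }\{\sigma>t\}.$$

The Azuma–Hoeffding moment bound, summed over times and choices of signs, gives $\mathbb Ee^{\theta CM^*}\le4(t+1)e^{C'\theta^2t}$. For sufficiently small $\theta$, it follows that
$$\mathbb E_q[e^{\theta|Q_t|};\ \sigma>t]\le4(t+1)\,n\,e^{\theta|q|-c\theta t/2}\le C(1+|q|)e^{\theta|q|-\delta t}.$$
For $\theta\le\theta_0$, the strong Markov property at $\sigma$ and Lemma 2(d) give $\mathbb E_q[e^{\theta|Q_t|};\ \sigma\le t]\le C$. Adding the two bounds proves (4). □

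## F Proof of Theorem 3

There are finitely many regimes, so there are common constants $\theta,\delta,C$ with
$$\mathbb E_qe^{\theta|Q_t|}\le\Psi(|q|)e^{\theta|q|-\delta t}+C$$
in every frozen regime. In case (i), Lemma 2(d) gives $\Psi(x)=Ce^{Cx}$. In case (ii), Lemma 5 gives $\Psi(x)=C(1+x)$.

Put $n=3\theta^{-1}\log T$. In either case, a large enough $K$ ensures that the dwell time $L$ satisfies $\Psi(n)e^{-\delta L}\le1/2$.

Let $0=\tau_0<\dots<\tau_{S_T}$ be the segment starts, and put $\tau_{S_T+1}=T$. For $k\le S_T$, define
$$F_k=\{|Q_{\tau_j}|\le n\text{ for all }j<k\},\qquad m_k=\mathbb E[e^{\theta|Q_{\tau_k}|};F_k].$$
Then $m_0=1$ and $m_{k+1}\le m_k/2+C$, so $m_k\le C$ for all $k$. By Markov's inequality,
$$\mathbb P(F_k^c)\le\sum_{j<k}m_je^{-\theta n}\le CT^{-2}.$$
Since $|Q_{\tau_k}|\le BT$, we obtain $\mathbb E|Q_{\tau_k}|^2\le C$.

Let $z$ be the regime of the segment starting at $\tau_k$. Lemma 2(d) gives $\mathbb Eh^{(z)}(Q_t)\le C$ for $\tau_k\le t\le\tau_{k+1}$. With Lemma 2(a), this proves the first bound in (5).

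Finally, by (2), the expected cost of that segment is exactly
$$(\tau_{k+1}-\tau_k)J^{(z)}+\mathbb Eh^{(z)}(Q_{\tau_k})-\mathbb Eh^{(z)}(Q_{\tau_{k+1}}).$$
Both expectations lie in $[0,C]$. Summing over the $S_T+1$ segments proves the second bound in (5). □
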